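\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pf}{\textit{Proof: }}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{\LARGE \bf The Convergence Radius of Acyclic Event-Triggered Robot Networks with a Slow Leader and Grid-Aligned Broadcasts Is Not Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-integrator robots that follow a leader using the standard event-triggered consensus law, with a constant threshold $g$ and exact rational weights. The graph is acyclic, the leader advances slowly along a straight line, and the followers start anywhere on that line with their first broadcast on the leader's grid of spacing $g$. The convergence radius of each robot then lies between $g$ and slightly more than $2g$. We prove that no algorithm approximates its worst-case value within any factor smaller than two, even if the number of robots is bounded and each robot listens to at most two others. For a team that starts in formation, a robot's long-run number of messages per leader message cannot be approximated within any factor. From that start, both results also hold for graphs of unrestricted size and degree with unit weights between followers and a negative logarithmic norm. The proof makes the broadcast times search for a solution of a Diophantine equation.
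\end{abstract}

\section{INTRODUCTION}
Teams of mobile robots spend much of their energy on communication. Event-triggered control reduces this cost by letting a robot transmit only after it has moved a given distance from its last transmitted position \cite{Seyboth,Survey}. In exchange, the team converges only to a neighborhood of the reference. A designer therefore needs two numbers: the radius of this neighborhood and the number of messages sent.

In this work, we ask whether these numbers can be obtained from the network. Our starting point is the work of Pabon et al.\ \cite{Pabon}, which relates the radius to the graph, the threshold, and the speed of a leader that is itself event-triggered. It gives an upper bound for weight-unbalanced digraphs with a negative logarithmic norm, and it proposes acyclic graphs as the design class. One would expect an exact analysis to be possible in this class, since the closed loop is a cascade of stable first-order systems with positive weights.

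Spectral bounds on the radius are given in \cite{Seyboth} for undirected graphs, and in \cite{Ceragioli} for balanced graphs with broadcasts restricted to a grid. In \cite{Gkesoulis}, a different controller is designed to enforce prescribed error bounds. However, these works do not determine the true radius of the standard law on a digraph. Regarding communication, Gleizer and Mazo \cite{GM1} give a procedure for the smallest average inter-sample time of a linear event-triggered loop, which need not terminate. They also show that such traffic can be chaotic \cite{GM2}.

Undecidability is known for piecewise affine maps \cite{Koiran}, systems with piecewise constant derivatives \cite{Asarin}, and saturated linear systems \cite{Blondel}. These constructions use feedback among several variables and coefficients of both signs. In contrast, here the control law is fixed, the weights are positive, and information flows in one direction. We know of no earlier undecidability result for this law. We borrow the idea of storing numbers in time differences from spiking networks \cite{Maass}. Hilbert's tenth problem has been used for other dynamical questions, for example in \cite{Karimov}.

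This paper makes three contributions. All concern a constant threshold, a slow leader advancing on a line, and followers on that line that broadcast on a common grid. First, the worst-case convergence radius cannot be approximated within any factor below two, while a trivial bound achieves a factor that tends to two as the leader slows down. This holds for one robot and for the norm of the disagreement matrix. Second, for a team that starts in formation, the communication load cannot be approximated within any factor. Finally, for that start and a designated robot, neither unit weights nor the logarithmic norm condition of \cite{Pabon} removes these obstructions.

\textit{Notation}: We write $\mathbb N=\{0,1,\ldots\}$, $y^+=\max(y,0)$, and $\Delta r_k=r_{k+1}-r_k$. The sequence $(u_0,v_0,u_1,v_1,\ldots)$ is denoted by $\langle u,v\rangle$. Norms are Euclidean, and the logarithmic norm $\mu(\mathbf A)$ is the largest eigenvalue of $(\mathbf A+\mathbf A^\top)/2$.

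\section{PRELIMINARIES AND PROBLEM STATEMENT}
\paragraph{Graph Theory}
A \emph{network} has a leader $0$, followers $1,\ldots,n$, and rational weights $w_{ij}\ge0$. Robot $i$ listens to $j$ if $w_{ij}>0$. We require $j<i$ in that case, so the graph is acyclic, and we require $d_i=\sum_jw_{ij}>0$ for every follower. As in \cite{Pabon}, $w_{i0}=\alpha M_{ii}$, where $\mathbf M$ is a diagonal $0$--$1$ matrix. We put $\mathbf A=-(\mathbf L+\alpha\mathbf M)\otimes\mathbf I_p$, where $\mathbf L$ is the in-degree Laplacian of the followers. The response time $\Theta=\max_i\Theta_i$ is defined by
\[
\Theta_0=0,\qquad \Theta_i=\frac{2}{d_i}+\max_{j:\,w_{ij}>0}\Theta_j .
\]
A network is \emph{sparse} if only robot $1$ listens to the leader and no robot listens to more than two others.

\paragraph{System Model}
Robot $i$ has position $\mathbf x_i\in\mathbb R^p$, measured relative to its place in the formation, and last broadcast $\hat{\mathbf x}_i$. The followers apply
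\begin{equation}
\dot{\mathbf x}_i=\sum_{j}w_{ij}(\hat{\mathbf x}_j-\hat{\mathbf x}_i).
\label{law}
\end{equation}
Every robot, including the leader, broadcasts and sets $\hat{\mathbf x}_i=\mathbf x_i$ as soon as $\norm{\mathbf x_i-\hat{\mathbf x}_i}=g$. This is the scheme of \cite{Pabon} with a constant threshold. Its well-posedness is checked at the end of Section III. We fix rationals $g,c>0$ and $0<\eta<1$, and a unit vector $\mathbf v$.

\begin{assumption}\label{slow}
The leader moves as $\mathbf x_0(t)=\sigma(t)\mathbf v$, where $\sigma$ is nondecreasing, unbounded and $c$-Lipschitz, and $\hat{\mathbf x}_0(0)=\mathbf x_0(0)=\mathbf 0$. The network satisfies $c\,\Theta\le\eta g$.
\end{assumption}

\begin{assumption}\label{grid}
The followers start with $\mathbf x_i(0)\in\mathbb R\mathbf v$, $\hat{\mathbf x}_i(0)\in g\mathbb Z\mathbf v$, and $\norm{\mathbf x_i(0)-\hat{\mathbf x}_i(0)}<g$.
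\end{assumption}

A \emph{run} is a solution satisfying both assumptions. Its start is \emph{close} if $\hat{\mathbf x}_i(0)=\mathbf 0$ and $\mathbf x_i(0)=-gr_i\mathbf v$ with $(r_1,\ldots,r_n)\in[0,1)^n$. ``Almost every'' refers to Lebesgue measure on this cube. The \emph{formation start} is the close start with all $r_i=0$.

Let $N_i(t)$ count the broadcasts of robot $i$ up to time $t$. The convergence radius and the communication load of robot $i$ in a run are
\[
\epsilon_i=\limsup_{t\to\infty}\norm{\mathbf x_i-\mathbf x_0},\qquad
\rho_i=\limsup_{t\to\infty}\frac{N_i(t)}{N_0(t)} .
\]
The team radius is $\epsilon=\limsup\norm{\boldsymbol\delta}$, where the disagreement matrix satisfies $\norm{\boldsymbol\delta}^2=\sum_i\norm{\mathbf x_i-\mathbf x_0}^2$. The team load is $\rho=\limsup\sum_{i\ge1}N_i/(nN_0)$. We write $\epsilon_i^*$ and $\epsilon^*$ for the suprema of the radii over all runs. An algorithm \emph{approximates} a quantity $X$ within a factor $C$ if it returns a rational $E$ with $X\le E\le CX$.

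\begin{problem}
Given a network, approximate the worst-case convergence radius $\epsilon_i^*$ or $\epsilon^*$.
\end{problem}

\begin{problem}
Given a network, approximate the load $\rho_i$ or $\rho$ from the formation start, with $\sigma(t)=ct$.
\end{problem}

We use one external result, the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}. It gives an integer polynomial $P(a,\xi_1,\ldots,\xi_s)$ for which no algorithm decides, given $a\in\mathbb N$, whether $P_a=P(a,\cdot)$ has a zero in $\mathbb N^s$. We fix this polynomial.

\section{Network Design}
This section builds a network from $P_a$. We first reduce \eqref{law} to a recursion with one step per broadcast of the leader. We then turn robots with two in-neighbors into registers and timers, and use them to search for a zero of $P_a$. The construction must recover from arbitrary initial conditions, because the radius is a supremum over all runs.

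\paragraph{Reduction to Rounds}
In a run, the robots stay on the line and their broadcasts stay on the grid. We therefore use scalar positions, and we take $g=1$ in the lemmas and proofs. Let $t_k$ be the time at which $\hat x_0$ passes from $k$ to $k+1$. \emph{Round} $k$ is $[t_k,t_{k+1})$, and it is longer than $\Theta$. A property holds in \emph{late} rounds if it holds for all $k$ beyond an index that may depend on the run. Define
\[
r_i(k)=k-x_i(t_k),\qquad z_i(k)=\int_{t_k}^{t_{k+1}}(k+1-\hat x_i)\,dt .
\]
We call $r_i$ the \emph{residual} of robot $i$.

\begin{lemma}\label{rounds}
In late rounds, and in all rounds after a close start, follower $i$ enters round $k$ with $\hat x_i=k$ and $0\le r_i(k)<1$. During the round $\hat x_i\in\{k,k+1\}$, and from $t_k+\Theta_i$ on the robot rests with $\hat x_i=k+1$. Thus $0\le z_i\le\Theta_i$, and
\begin{equation}
\Delta r_i=1+\sum_jw_{ij}(z_j-z_i).
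\label{balance}
\end{equation}
Moreover, with $\bar r_i=\limsup_k r_i(k)$,
\begin{equation}
1+\bar r_i\le\epsilon_i\le1+\bar r_i+\eta .
\label{radius}
\end{equation}
\end{lemma}

\pf We use induction on $i$. Write $\dot x_i=d_i(\bar x-\hat x_i)$, where $\bar x$ is the weighted mean of the values received. In late rounds $\bar x\in[k,k+1]$, and $\bar x=k+1$ from time $t_k+\Theta_i-2/d_i$ on.

If $x_i>k+1$, then $\hat x_i\ge k+1$ and $\dot x_i\le0$. Hence $x_i\le\max(x_i(t_k),k+1)$ during round $k$. It follows that $x_i\le k+1$ and $\hat x_i\le k+1$ in late rounds. In a round with $\hat x_i\le k$ throughout, $x_i$ gains at least $2$, so this cannot happen in all late rounds. Therefore $\hat x_i=k+1$ at some time in a late round.

From then on the robot has two modes. With $\hat x_i=k$, it advances at speed $d_i(\bar x-k)$ until $x_i=k+1$. With $\hat x_i=k+1$, it retreats at speed $d_i(k+1-\bar x)$ until $x_i=k$. Once $\bar x=k+1$, an advance ends within time $2/d_i$ and a retreat stops. The robot thus ends the round with $\hat x_i=k+1$ and $x_i\in(k,k+1]$, and the same description applies to every later round. After a close start, all followers rest until $t_0$, so it applies from round $0$. Integrating \eqref{law} over a round gives \eqref{balance}.

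The error $x_0-x_i$ is nonnegative and equals $1+r_i(k)$ at $t_k$. It is at most $1+r_i(k)+c\Theta$ until $t_k+\Theta$, and at most $1+r_i(k+1)$ in the rest of the round. This gives \eqref{radius}.\epf

\paragraph{Design of Relays and Cells}
We begin with robot $1$, which listens to the leader with weight $1$. In late rounds $z_1=1$. We then append robots, which does not affect those already present. At the end we multiply all weights by a large integer so that $c\Theta\le\eta g$. This only changes the time unit, so during the construction we may assume that the leader is slow enough for the final network.

A \emph{signal} is a fixed rational combination $b=\sum_i c_iz_i$ over the followers. Constants are signals, and so is $\Delta r_i$ by \eqref{balance}. In the late rounds of \emph{every} run, $|b|$ is at most the computable number $B(b)=\sum_i|c_i|\Theta_i$. If robot $i$ broadcasts only once in a round, it does so at time $t_k+z_i(k)$.

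\begin{lemma}\label{relays}
For every signal $b$, we can append robots and find a rational $w>0$ such that, in late rounds, two of them, $j$ and $l$, broadcast once and satisfy $w(z_l-z_j)=b$. After a close start, they broadcast once in every round and the identity holds from round $1$. After the formation start, it holds from round $0$.
\end{lemma}

\pf A \emph{relay} listens to followers $i$ and $i'$ with weights $\phi/D$ and $(1-\phi)/D$, where $0\le\phi\le1$ and $D>\max(\Theta_i,\Theta_{i'})$. Its speed is at most $1/D$, so its first broadcast in a round comes after $i$ and $i'$ have stopped. It then rests with zero residual. From the next round on, \eqref{balance} gives $z=\phi z_i+(1-\phi)z_{i'}+D$. A chain of relays therefore realizes any rational convex combination of the $z_i$, plus any sufficiently large rational constant.

Take $w=1+\sum_i|c_i|$. Complete each of $\sum_ic_i^+z_i/w$ and $\sum_i(-c_i)^+z_i/w$ to a convex combination by adding a multiple of $z_1=1$. The two combinations differ by $b/w$ plus a constant. Realize them by two chains, and choose the last delays to cancel the constant.\epf

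\begin{lemma}\label{cell}
Let a robot listen only to $j$ and $l$, with weights $w/\lambda$ and $w$. Consider a round as in Lemma \ref{rounds} in which $j$ and $l$ broadcast once and $z_j\le z_l$. Let $r$ and $r'$ be the robot's residuals before and after the round, and put
\[
y=w(z_l-z_j)-\lambda(1+r).
\]
If $y<0$, it broadcasts once and $r'=0$. Otherwise write $y=\nu(1+\lambda)+y'$ with $\nu\in\mathbb N$ and $0\le y'<1+\lambda$. If $y'<1$, it broadcasts $2\nu+1$ times and $r'=y'$. If $y'\ge1$, it broadcasts $2\nu+3$ times and $r'=0$.
\end{lemma}

\pf Measure time in units of $1/w$. The robot rests until $j$ broadcasts. Until $l$ broadcasts, it advances at speed $1/\lambda$ and retreats at speed $1$. The first advance needs time $\lambda(1+r)$. After it, retreats of duration $1$ alternate with advances of duration $\lambda$. When $l$ broadcasts, a retreat stops where it is, and an advance is completed with zero residual.\epf

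Given a signal $b$ and a rational $\lambda>0$, apply Lemma \ref{relays} to $b+\lambda$ and append the robot of Lemma \ref{cell}. We call it a \emph{cell with drive} $b$. In late rounds with $b_k\ge-\lambda$, it has $y=b_k-\lambda r_k$.

In particular, use the drive $\omega b$, with a rational $\omega>0$ such that $\omega B(b)<\min(1,\lambda)$. Then $y<1$, and $R=r/\omega$ satisfies
\begin{equation}
R_{k+1}=(b_k-\lambda R_k)^+
\label{clip}
\end{equation}
in the late rounds of every run. We call this a \emph{rectifier with drive} $b$. Its increment $\Delta R$ is a signal.

\paragraph{Design of Registers and Timers}
We append two rectifiers with drive $1$. The \emph{clock} has $\lambda=2$, and we denote its increment by $\chi$. Until $R$ reaches $0$, the deviation $R-1/3$ is multiplied by $-2$ in each round. So, in late rounds, either $R=1/3$ and $\chi=0$, or $R$ alternates between $0$ and $1$. We say that the clock is \emph{stalled} or \emph{running}, respectively.

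If the clock is running, we shift the round index so that $\chi_k=(-1)^k$. Rounds $2m$ and $2m+1$ form \emph{frame} $m$. A \emph{frame signal} is a sequence $v_m=b_{2m}$, where $b$ is a signal. Identities for frame signals are always meant in the late frames of runs with a running clock.

The \emph{source} has $\lambda=1/2$. In late rounds $R\le1$, so $R-2/3$ is multiplied by $-1/2$ in each round. Hence
\[
q_m:=|\Delta R_{2m}|=\kappa\,4^{-m},
\]
where $\kappa\ge0$ depends on the run. A run is \emph{regular} if its clock is running and $\kappa>0$.

\begin{lemma}\label{regular}
The formation start and almost every close start give regular runs.
\end{lemma}

\pf A run is irregular only if the clock or the source reaches its fixed point $1/(1+\lambda)$. Under \eqref{clip} with drive $1$, this point has no other preimage. After the formation start, \eqref{clip} holds from round $0$ with $R_0=0$, so the run is regular.

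After a close start, \eqref{clip} holds from round $1$. In round $0$, Lemma \ref{cell} applies, possibly with the two in-neighbors exchanged. Fix the initial residuals of all other robots. Then $r(1)$ is either $0$ or one of finitely many nonconstant affine functions of $r(0)$. So only finitely many values of $r(0)$ lead to the fixed point, and Fubini's theorem concludes the proof.\epf

\begin{lemma}\label{gates}
By appending robots, we can form rational affine combinations, positive parts, and delays $m\mapsto v_{m-1}$ of frame signals. For a frame signal $v$ and rationals $C_1,C_2$, we can form the signal $\langle C_1-v,C_2+v\rangle$. We can also form a signal that equals $\langle v^+,-v^+\rangle$ if the clock is running and vanishes in late rounds if it is stalled.
\end{lemma}

\pf Affine combinations are immediate. Let $v_m=b_{2m}$ and $B=B(b)$. Take a rectifier with $\lambda=1$ and drive $b+B(\chi-1)$. If the clock is stalled, the drive is nonpositive and $R=0$. If it is running, the drive is nonpositive in odd rounds, so $R_{2m}=0$ and $R_{2m+1}=v_m^+$. Thus $\Delta R=\langle v^+,-v^+\rangle$. Subtracting the same construction for $-v$ gives $\langle v,-v\rangle$. Combining this with $1$ and $\chi$ gives $\langle C_1-v,C_2+v\rangle$.

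A rectifier with $\lambda=1$ and drive $\langle-B-v,v\rangle$ has $R_{2m+1}=0$ and $R_{2m+2}=v_m^+$. Hence $\Delta R_{2m}=-v_{m-1}^+$. Doing the same for $-v$ gives the delay.\epf

Absolute values, maxima and minima are thus available, and $q$ is a frame signal.

\begin{lemma}[Register]\label{register}
Let $\theta=\lambda^2$ with $\lambda>0$ rational, and let $\pi,v$ be frame signals. We can form a frame signal $u$ such that
\begin{equation}
u_m=(1-\pi_m)\,\theta\,u_{m-1}+v_m
\label{reg}
\end{equation}
on every run with the following properties: $\pi_m=1$ infinitely often, and in late frames $\pi_m\in\{0,1\}$, $v_m\ge0$, and the solution of \eqref{reg} is at most $1$.
\end{lemma}

\pf The solution $u$ is determined from any late frame with $\pi_m=1$ onward, and $0\le v\le u\le1$. Put $f_m=\theta v_{m-1}-\theta(2+\lambda)\pi_m$. Take a rectifier with parameter $\lambda$ and drive
\[
\Big\langle\lambda-\frac{f}{1+\lambda},\ \theta+\frac{f}{1+\lambda}\Big\rangle .
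\]
We claim that $R_{2m+2}=u_m-v_m$ in late frames. If $\pi_m=1$, the second drive is nonpositive, so both sides vanish whatever the earlier state was.

Now suppose $R_{2m}=u_{m-1}-v_{m-1}$. Then $\lambda R_{2m}+f_m/(1+\lambda)\le\lambda u_{m-1}\le\lambda$, and \eqref{clip} gives
\begin{align*}
R_{2m+1}&=\lambda-f_m/(1+\lambda)-\lambda R_{2m},\\
R_{2m+2}&=(\theta R_{2m}+f_m)^+=u_m-v_m .
\end{align*}
This proves the claim. The first line expresses $R_{2m}$ affinely in the frame signals $\Delta R_{2m}$ and $f_m$. The second line then gives $u$.\epf

With $\theta=1$ and input $\min(\pi,v)$, the register holds the value that a frame signal $0\le v\le1$ had at the latest frame with $\pi=1$. We call this \emph{holding $v$ at $\pi$}.

\begin{lemma}[Timer]\label{timer}
From a frame signal $v$ we can form a frame signal $\pi$ such that, on every run with a running clock and $0\le v\le1$ in late frames, $\pi_m\in\{0,1\}$ in late frames. Call the frames with $\pi_m=1$ \emph{ticks}. On such a run:

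(i) There are infinitely many ticks if and only if $v_m>0$ infinitely often.

(ii) If $v$ is positive and nonincreasing in late frames, consecutive late ticks $S$ and $S+G$ satisfy $3<4^Gv_S<16$.
\end{lemma}

\pf Take a cell, without rescaling, with $\lambda=2$ and drive $\langle\frac12-\frac v3,\,1+\frac v3\rangle$. Put $u_m=r_{2m}$. By Lemma \ref{cell}, $r_{2m+1}=(\frac12-\frac{v_m}3-2u_m)^+$. In the next round,
\[
y=\min\big(1+\tfrac{v_m}{3},\,4u_m+v_m\big)\in[0,\tfrac43].
\]
Therefore $u_{m+1}=4u_m+v_m$ if this number is below $1$. Otherwise the cell overflows and $u_{m+1}=0$.

Since $\Delta r_{2m}=\max(\frac12-\frac{v_m}3-3u_m,\,-u_m)$, we have
\[
u_m=\max\big(\tfrac16-\tfrac{v_m}{9}-\tfrac13\Delta r_{2m},\,-\Delta r_{2m}\big).
\]
So $u$ is a frame signal. Set $\pi_m=\min(1,\,4u_{m-1}+v_{m-1}-u_m)$. This equals $1$ just after an overflow and $0$ otherwise.

A positive $u$ is at least quadrupled in each frame until it overflows, and $u=0$ persists while $v=0$. This gives (i).

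For (ii), let $y_j=\sum_{h=0}^{j-1}4^{j-1-h}v_{S+h}$. As $u_S=0$, we have $y_{G-1}<1\le y_G$. Also $4^{j-1}v_S\le y_j<4^jv_S/3$ for $j\ge1$. This gives the lower bound, and the upper bound when $G\ge2$. When $G=1$, the upper bound follows from $v_S\le1$.\epf

\paragraph{Analysis of the Convergence Radius}
These blocks give our main result.

\begin{theorem}\label{main}
There are an absolute constant $n_0$ and an algorithm that, given $a\in\mathbb N$, returns a sparse acyclic network with $n\le n_0$ and $c\Theta\le\eta g$ for which the following holds under Assumptions \ref{slow} and \ref{grid}.

(a) If $P_a$ has no zero in $\mathbb N^s$, then $\epsilon_n\le(1+\eta)g$ in every run.

(b) If $P_a$ has a zero in $\mathbb N^s$, then $\epsilon_n\ge(2-\eta)g$ from the formation start and from almost every close start.
\end{theorem}

\pf We analyze Steps 1--3 on a regular run. Step 4 covers all runs.

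\emph{Step 1: two timers that drift apart.} Let $\pi$ be a timer with input $q$. Its late ticks $S_j$ divide the frames into \emph{blocks} $[S_j,S_{j+1})$ of length $L_j$. By Lemma \ref{timer},
\begin{equation}
3<4^{L_j}q_{S_j}<16 .
\label{block}
\end{equation}
Thus $L_j=S_j+O(1)$, and both $S_{j+1}/S_j$ and $L_{j+1}/L_j$ tend to $2$.

Hold $q/16$ at $\pi$, and feed the result to a second timer $\pi'$. Suppose $\pi'$ ticks at $S_j+J_j$ in a late block, with $0\le J_j<L_j$, and ticks next $G$ frames later. Then $48<4^Gq_{S_j}<256$, and \eqref{block} gives $G-L_j\in\{1,2,3\}$. Since $L_{j+1}\ge L_j+3$, the next tick lies in block $j+1$, at an offset $J_{j+1}\in J_j+\{1,2,3\}$. Hence $\pi'$ ticks once in each late block, $J_j$ increases to infinity, and $J_j=O(j)$.

\emph{Step 2: enumeration of $\mathbb N^s$.} For $i=1,\ldots,s$, take a register with $\theta=4^{-i\,s!}$ whose reset and input are both $\pi$. In block $j$ its value is $\theta^{m-S_j}$. Hold this value at $\pi'$, and feed the result to a timer $\pi^i$.

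Let \emph{window} $j$ run from the tick of $\pi'$ in block $j$ up to its next tick. In this window the input of $\pi^i$ is $4^{-i\,s!J_j}$. By Lemma \ref{timer}(ii), a tick of $\pi^i$ in window $j$ is followed by the next one after exactly
\[
T_i=i\,s!\,J_j+1
\]
frames. Gaps that begin in earlier late windows are shorter. So $\pi^i$ ticks within the first $T_i$ frames of window $j$, and every $T_i$ frames in the rest of it.

The $T_i$ are G\"odel's pairwise coprime moduli. Indeed, a prime dividing $T_i$ and $T_{i'}$, with $i\ne i'$, divides $(i-i')s!J_j$. It then divides $s!J_j$, and hence $1$.

Let $\xi_i(m)$ be $m$ minus the latest tick of $\pi^i$ at or before $m$. The window is longer than $L_j$, which grows exponentially, whereas $T_s+T_1\cdots T_s=O(j^s)$. By the Chinese remainder theorem, in each late window $\xi(m)$ takes every value with $0\le\xi_i<T_i$ for all $i$. Since $J_j\to\infty$, every point of $\mathbb N^s$ occurs infinitely often.

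\emph{Step 3: evaluation of $P_a$.} For multi-indices $\beta$ with $|\beta|\le\deg P$, we form $Y^\beta_m=q_m\,\xi(m)^\beta$ by induction on $|\beta|$, starting from $Y^0=q$. For $\beta\ne0$, let $\pi^\beta=\max_{i:\beta_i>0}\pi^i$ and
\[
W_m=\frac14\sum_{\beta'\le\beta,\ \beta'\ne\beta}\binom{\beta}{\beta'}Y^{\beta'}_{m-1}.
\]
Since $\xi_i(m)\le m$, both $W_m$ and $Y^\beta_m$ tend to $0$. If $\pi^\beta_m=1$, then $Y^\beta_m=0$. Otherwise every $\xi_i$ with $\beta_i>0$ has just increased by one. By the binomial theorem, in both cases
\[
Y^\beta_m=(1-\pi^\beta_m)\tfrac14Y^\beta_{m-1}+(W_m-\pi^\beta_m)^+ .
\]
Lemma \ref{register} therefore forms $Y^\beta$. A linear combination gives $Y_m=q_mP_a(\xi(m))$. Put $h=(q-|Y|)^+$. As $P_a$ takes integer values, $h_m=q_m$ if $P_a(\xi(m))=0$, and $h_m=0$ otherwise.

\emph{Step 4: the last robot.} Let $\pi^*$ be a timer with input $h$, and call its ticks \emph{alarms}. By Steps 2 and 3, a regular run has infinitely many alarms if and only if $P_a$ has a zero. Late alarms are never consecutive, since $h_m<1$. If the clock is running but $\kappa=0$, then $q=0$. In that case $h=0$ whatever $Y$ is, and there are finitely many alarms.

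By Lemma \ref{gates}, there is a signal $b$ that equals $(2-\eta)\langle\pi^*,-\pi^*\rangle$ if the clock is running and vanishes if it is stalled. Apply Lemma \ref{relays} to $b$, and let robot $n$ listen to the two relays with equal weights $w$. By symmetry, Lemma \ref{cell} applies with $\lambda=1$ and
\begin{equation}
y=|b_k|-1-r_n(k).
\label{out}
\end{equation}
If $P_a$ has no zero, then $b=0$ in the late rounds of every run, so $\bar r_n=0$. If $P_a$ has a zero and the run is regular, robot $n$ enters each late alarm frame with residual $0$. It leaves the first round of that frame with residual $1-\eta$. Now \eqref{radius} and Lemma \ref{regular} give (a) and (b).

All weights are computed from $a$ by rational arithmetic. The number of applications of Lemma \ref{relays} depends only on $s$ and $\deg P$. Each application adds a number of robots bounded in terms of the number already present. Hence $n\le n_0$, independently of $a,g,c,\eta$.\epf

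\begin{corollary}\label{cor}
Let $1\le C<2$. Under Assumptions \ref{slow} and \ref{grid}, no algorithm approximates $\epsilon_n^*$ within the factor $C$ on sparse networks with $n\le n_0$. The same holds for the team radius $\epsilon^*$, with $n$ bounded in terms of $C$ and $\eta$.
\end{corollary}

\pf Decreasing $\eta$ only shrinks the class of networks, so we may assume $C(1+\eta)<2-\eta$. An approximation $E$ of $\epsilon_n^*$ then satisfies $E<2-\eta$ exactly when $P_a$ has no zero, which is undecidable.

For the team, use $N$ copies of robot $n$. Every robot has radius at most $3$ by \eqref{radius}. So in case (a), $(\epsilon^*)^2\le9n_0+N(1+\eta)^2$. In case (b), the copies move together from the formation start, so $(\epsilon^*)^2\ge N(2-\eta)^2$. For large $N$ the ratio of these bounds exceeds $C^2$.\epf

\textbf{Remark 1.} The factor two cannot be raised uniformly in $\eta$. By \eqref{radius}, the constant answers $(2+\eta)g$ and $(2+\eta)g\sqrt n$ are within the factor $2+\eta$ of $\epsilon_i^*$ and $\epsilon^*$. Two in-neighbors are also necessary. If every follower listens to one robot, induction along the graph shows that in late rounds it broadcasts once and has zero residual. Then $\epsilon_i\le(1+\eta)g$ and $\rho_i=1$ in every run.

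\paragraph{Analysis of the Communication Load}
Lemma \ref{rounds} shows that $\rho_i\ge1$. It is undecidable whether this minimum is attained or is exceeded by a prescribed factor.

\begin{theorem}\label{load}
There are an absolute constant $n_1$ and an algorithm that, given $a\in\mathbb N$ and an integer $K\ge1$, returns a sparse acyclic network with $n\le n_1$ and $c\Theta\le\eta g$ with the following property. Under Assumption \ref{slow}, from the formation start and from almost every close start, $\rho_n=1$ if $P_a$ has no zero in $\mathbb N^s$, and $\rho_n\ge K$ otherwise.

Consequently, no algorithm solves Problem 2 within any constant factor. This holds for $\rho_n$ with $n\le n_1$, and for the team load $\rho$ with $n$ unrestricted.
\end{theorem}

\pf Keep the previous construction up to the alarms, and consider a regular run. The register
\[
u_m=\big(1-\max(\pi_m,\pi^*_m)\big)u_{m-1}+\pi^*_m
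\]
equals $1$ if the current block has had an alarm, and $0$ otherwise. Hold its delayed value at $\pi$, and call the result $\ell$. Then $\ell=1$ throughout a late block if the previous block had an alarm, and $\ell=0$ otherwise.

Attach robot $n$ as in Step 4, now with $b=(2K+1)\langle\ell,-\ell\rangle$. By \eqref{out} and Lemma \ref{cell}, it broadcasts once per round when $\ell=0$, and $2K+1$ times per round when $\ell=1$. If $P_a$ has no zero, then $\ell=0$ in late frames and $\rho_n=1$. Otherwise $\ell=1$ on infinitely many whole blocks. Since $L_j/S_{j+1}\to1/2$, this gives $\rho_n\ge K$. Lemma \ref{regular} covers the stated starts.

In late rounds, consecutive broadcasts of robot $i$ are at least $1/d_i$ apart. So the team sends at most $Q=\sum_i(1+d_i\Theta_i)$ messages per round. Add $\lceil Q\rceil$ copies of robot $n$. Then $\rho\le2$ in the first case and $\rho\ge K/2$ in the second. Since $K$ is arbitrary, an approximation of $\rho_n$ or $\rho$ within a constant factor would decide whether $P_a$ has a zero.\epf

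\paragraph{Negative Logarithmic Norm}
The bound of \cite{Pabon} requires $\mu(\mathbf A)<0$, which the networks above need not satisfy. Acyclicity alone does not imply this condition, contrary to the argument given there. For the chain with $w_{10}=1$ and $w_{21}=5$, the symmetric part of $\mathbf L+\alpha\mathbf M$ has determinant $-5/4$. We enforce the condition by unfolding the graph, a standard device from the theory of graph fibrations \cite{Boldi}.

\begin{theorem}\label{unit}
Under Assumption \ref{slow} and from the formation start, the alternatives for $\epsilon_n$ in Theorem \ref{main} and for $\rho_n$ in Theorem \ref{load} are also realized by computable acyclic networks with $\mu(\mathbf A)<0$ and unit weights between followers. Their size, in-degree, and number of leader links are unrestricted.
\end{theorem}

\pf Choose the final scaling so that all weights are integers. Working down from $U_n=1$, replace follower $j$ by $U_j=\max(1,\sum_{i>j}U_iw_{ij})$ copies. Each copy of robot $1$ listens to the leader with weight $\alpha\ge1$. Each copy of $i>1$ listens, with unit weights, to $w_{ij}$ copies of each follower $j$. There are enough copies for each to have at most one listener. The value of $\Theta$ is unchanged. From the formation start, induction on $i$ shows that every copy moves exactly as its original.

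Let $d^{\rm in}_i$ and $d^{\rm out}_i$ count the edges between followers in the new graph. For any vector $\mathbf y$,
\begin{align*}
2\,\mathbf y^\top(\mathbf L+\alpha\mathbf M)\mathbf y
={}&\sum_{j\to i}(y_i-y_j)^2\\
&+\sum_i(2\alpha M_{ii}+d^{\rm in}_i-d^{\rm out}_i)\,y_i^2 .
\end{align*}
The coefficients in the last sum are positive at the copies of robot $1$. Elsewhere they are nonnegative, because $d_i^{\rm in}\ge1\ge d_i^{\rm out}$. Every follower is reachable from a copy of robot $1$, so the form vanishes only at $\mathbf y=\mathbf 0$. Hence $\mu(\mathbf A)<0$.\epf

\paragraph{Absence of Zeno Behavior}
Solutions of \eqref{law} are constructed one robot at a time. Suppose the in-neighbors of $i$ broadcast finitely often on a bounded interval. There, $\dot{\mathbf x}_i+d_i\mathbf x_i$ is bounded, since $\norm{\mathbf x_i-\hat{\mathbf x}_i}\le g$. So the position and speed of robot $i$ are bounded. It travels at least $g$ between broadcasts, and thus broadcasts finitely often. Solutions therefore exist for all time and are unique.

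\section{Example and Implementation Remarks}
This section illustrates the mechanism with an exact calculation and describes the limits of the results.

\paragraph{A Team of Three Followers}
Take $w_{10}=1$, $w_{21}=1/D$, $w_{31}=1/2$ and $w_{32}=1$, with the formation start and a leader satisfying Assumption \ref{slow}. Then $z_2-z_1=D$, and Lemma \ref{cell} applies to robot $3$ with $y=D-2-2r_3$. We obtain the following values, where the radius is exact up to $\eta g$.
\begin{center}
\begin{tabular}{cccc}
\hline
$D$ & $r_3(0),r_3(1),\ldots$ & $\epsilon_3$ & $\rho_3$\\
\hline
$2$ & $0,\,0,\,0,\,0,\ldots$ & $g$ & $1$\\
$2.9$ & $0,\,0.9,\,0,\,0.9,\ldots$ & $1.9g$ & $1$\\
$3.1$ & $0,\,0,\,0,\,0,\ldots$ & $g$ & $3$\\
\hline
\end{tabular}
\end{center}
Robot $3$ advances on news from its faster neighbor and is pulled back by the slower one. At $D=2.9$ it stores the retreat, as a register does. At $D=3.1$ the retreat triggers two more messages and is erased, as in a timer.

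\paragraph{Scope for Real Robots}
The results concern the ideal model, with exact weights and instantaneous event detection. We do not claim that the constructed networks tolerate noise, and we have not estimated $n_0$ or $n_1$. The worst case in Corollary \ref{cor} is taken over the runs of Assumptions \ref{slow} and \ref{grid}. Computability of the worst case over curved references or off-grid broadcasts remains open. On the other hand, the theorems apply to any analysis tool that takes the initial state and the reference as inputs, since it must handle a team that starts in formation behind a leader of constant velocity.

\section{CONCLUSION}
We have shown that the broadcast times of an acyclic event-triggered network can search for a solution of a Diophantine equation. For a slow leader on a line and grid-aligned broadcasts, the worst-case convergence radius cannot be approximated within a factor below two. From the formation start, the communication load cannot be approximated within any factor. Upper bounds such as the one obtained from the logarithmic norm remain useful, but no computable refinement of them is tight on all these networks. Exact predictions require a smaller class of graphs, such as trees, or a different control law.

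\end{document}
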